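# A Short Convergence Proof for Density Constrained Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the convergence theorem of Qin, Chen and Fan for density constrained reinforcement learning. The theorem says that with $\epsilon$-suboptimal policy updates, the Lagrange multipliers end within $O(\sqrt\epsilon)$ of the optimal set, and their dual value ends within $O(\epsilon)$ of the optimum. Our proof rests on one inequality, obtained by expanding a square, and never differentiates the dual function. The original argument imports an error bound of Luo and Tseng. Ours needs only a growth condition implied by that bound, and we prove this condition from scratch for finite problems with a smooth objective. Examples show that the theorem is false if the condition is simply dropped.

## 1 Introduction

Density constrained reinforcement learning (DCRL) maximizes the reward subject to bounds on how often each state is visited. Qin et al. (2021) solve it by alternating between a policy update and an update of one Lagrange multiplier per state. Their main guarantee, Theorem 2 of that paper, allows every policy update to be $\epsilon$-suboptimal. For a $\mu$-strongly convex objective, it bounds the limiting distance to the optimal multipliers by $\lambda\sqrt{\epsilon/\mu}$, and the limiting error in the dual value by $\xi\epsilon/\mu^2$.

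Their proof treats the algorithm as a perturbed gradient method. It uses the Lipschitz continuity of the dual gradient, converts the policy error into a gradient error, and proves an ascent lemma. It then compares the exact and inexact residuals, cites Theorem 4.1 of Luo and Tseng (1993) to turn a residual into a distance, and integrates the gradient to bound the value. Much of the difficulty lies in the cited theorem.

In this work, we follow a single potential instead. It is the squared distance to the optimal multipliers plus a term that measures the failure of complementary slackness. One inequality for this potential shows both that the algorithm makes progress and that the potential dominates the error in the value.

**The contributions are:** 1) We derive both bounds from this inequality, for all step sizes $\alpha\le\mu$ and all sufficiently late iterates, on discrete or continuous state spaces. The proof applies whenever the error bound used in the original proof holds. 2) For finite problems with a smooth objective, we replace the Luo–Tseng theorem by a short argument that mixes two densities. No result from earlier work is used without proof, apart from textbook facts. 3) We show that the qualifications in our statement, which the original statement leaves out, cannot be removed.

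## 2 Related Work

The DCRL iteration is an inexact form of Uzawa's method (Arrow et al., 1958), and comparing an iterate with a saddle point is the classical way to analyze that method. The closest one-step inequality we know is (2.9) of Necoara and Nedelcu (2013), which builds on the inexact oracles of Devolder et al. (2014). It rests on smoothness of the dual function and an oracle lemma, requires $\alpha\le\mu/2$ in our notation, and is applied to averaged iterates. Su et al. (2021) extend that analysis to asynchronous updates. Ying et al. (2021) and Lu et al. (2026) also use dual smoothness, for entropy-regularized constrained MDPs. Necoara and Nedelcu (2014) extend the local error bound of Luo and Tseng (1993), under rank and Slater conditions.

Several of our ingredients are known. Deriving quadratic growth from the bound of Hoffman (1952) is a standard approach (Beck and Shtern, 2017; Necoara et al., 2019). Drusvyatskiy and Lewis (2018) relate growth to error bounds. Our slackness term is an instance of the Bregman-like distance that Bredies and Lorenz (2008) use for exact gradient projection. The idea that a potential must fall until the gap is small is standard for subgradient methods, and appears in constrained RL in Paternain et al. (2019). What we add is Lemma 1, which removes the dual gradient from the analysis, and the direct argument for Lemma 2.

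## 3 Preliminaries

**Density Functions.** Consider a discounted Markov decision process (MDP) with state space $S$. Let $X$ be the convex set of discounted state-action densities of its policies. For a finite MDP, $X$ is a polytope (Altman, 1999). The state density $\rho_x$ depends linearly on $x\in X$. If the objective is given as a function of the state density alone, one may instead take $X$ to be the set of state densities and $\rho_x=x$. State densities, bounds and multipliers lie in $L^2(S)$, with counting measure when $S$ is discrete.

**Lagrangian Duality.** DCRL minimizes $f(x)$ over $X$ subject to $\rho_x\le\rho_{max}$, where $f$ is the negative reward plus any regularizer. For $\sigma\ge0$, let

$$L(x,\sigma)=f(x)+\langle\sigma,\rho_x-\rho_{max}\rangle,\qquad d(\sigma)=\min_{x\in X}L(x,\sigma).$$

Minimizing $L(\cdot,\sigma)$ is the unconstrained RL problem in which the reward at each state $s$ is lowered by $\sigma(s)$. Let $d^\star=\max_{\sigma\ge0}d(\sigma)$, and let $\mathcal P^\star$ be the closed convex set of maximizers. As in Qin et al. (2021), these extrema are assumed to be attained.

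We fix a feasible $x^\star$ with $f(x^\star)=d^\star$ and write $\rho^\star$ for its state density. The existence of $x^\star$ is the KKT hypothesis of that paper. It also follows from the other assumptions (Appendix A.4).

**Strong Convexity.** Following Qin et al., we assume that $f$ is strongly convex with modulus $\mu$ with respect to the state density. That is, for $x,y\in X$ and $t\in[0,1]$,

$$f(tx+(1-t)y)\le tf(x)+(1-t)f(y)-\tfrac\mu2t(1-t)\|\rho_x-\rho_y\|^2. \tag{1}$$

The same inequality holds for $L(\cdot,\sigma)$. If $y$ minimizes $L(\cdot,\sigma)$, then subtracting $d(\sigma)$, dividing by $t$ and letting $t\to0$ gives

$$L(x,\sigma)\ge d(\sigma)+\tfrac\mu2\|\rho_x-\rho_y\|^2. \tag{2}$$

## 4 Convergence of the DCRL Algorithm

In this section, we first describe the iteration. We then state the two lemmas and the convergence theorem.

### 4.1 Problem Statement

Fix a step size $0<\alpha\le\mu$. A *run with error $\epsilon$* starts from some $\sigma^0\ge0$ and chooses $x^k\in X$ so that

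$$L(x^k,\sigma^k)\le d(\sigma^k)+\epsilon,\qquad \sigma^{k+1}=\max\big(0,\ \sigma^k+\alpha(\rho_{x^k}-\rho_{max})\big). \tag{3}$$

This is the iteration analyzed by Qin et al., who take $\sigma^0=0$. If $x^k$ is feasible and complementary to $\sigma^k$, then $\sigma^{k+1}=\sigma^k$, so a run that stops there can be continued as a constant sequence. We wish to bound the distance and the gap,

$$D(\sigma)=\min_{p\in\mathcal P^\star}\|\sigma-p\|,\qquad \Delta(\sigma)=d^\star-d(\sigma),$$

with constants that do not depend on $\epsilon$.

### 4.2 A Potential for the Multipliers

Let $w=\rho_{max}-\rho^\star\ge0$ be the slack at the optimum. Since $d(\sigma)\le L(x^\star,\sigma)=d^\star-\langle\sigma,w\rangle$, we have

$$0\le\langle\sigma,w\rangle\le\Delta(\sigma). \tag{4}$$

In particular, for every $p\in\mathcal P^\star$, the product $pw$ vanishes and $x^\star$ minimizes $L(\cdot,p)$. Define the potential

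$$W(\sigma)=D(\sigma)^2+2\alpha\langle\sigma,w\rangle .$$

**Lemma 1.** *Let $\sigma\ge0$ and $x\in X$ be arbitrary, and let $\sigma'=\max(0,\sigma+\alpha(\rho_x-\rho_{max}))$. Then*

$$0\le W(\sigma')\le W(\sigma)+2\alpha\big(L(x,\sigma)-d^\star\big).$$

The proof is in Appendix A.1. We use the lemma twice. Taking $x$ to be a minimizer of $L(\cdot,\sigma)$ gives

$$2\alpha\Delta(\sigma)\le W(\sigma). \tag{5}$$

Taking $\sigma=\sigma^k$ and $x=x^k$ gives

$$W(\sigma^{k+1})\le W(\sigma^k)-2\alpha\Delta(\sigma^k)+2\alpha\epsilon. \tag{6}$$

### 4.3 Growth of the Dual Gap

The second ingredient is that a small gap forces a small distance:

> **(G)** For every $\delta>0$ there is a constant $C>0$ such that $D(\sigma)^2\le C\Delta(\sigma)$ whenever $\sigma\ge0$ and $\Delta(\sigma)\le\delta$.

**Lemma 2.** *Condition (G) holds if the MDP is finite and $f$ has a Lipschitz gradient near $x^\star$. More generally, it holds if $S$ is finite, $X$ is finite-dimensional, and some neighbourhood of $x^\star$ in $X$ is a polytope on which $f$ has a Lipschitz gradient.*

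The proof is in Appendix A.2. It needs no Slater or rank condition, and $\mathcal P^\star$ may be unbounded.

### 4.4 The Convergence Guarantee

**Theorem 1.** *Assume (G), for example in the setting of Lemma 2. Fix any $\epsilon_0>0$, let $C$ be the constant in (G) for $\delta=2\epsilon_0$, and set*

$$\lambda=\sqrt{2\mu(C+\alpha)},\qquad \xi=\mu^2(1+C/\alpha).$$

*Then every run with error $0<\epsilon\le\epsilon_0$ satisfies*

$$\min_{p\in\mathcal P^\star}\|\sigma^k-p\|\le\lambda\sqrt{\frac\epsilon\mu},\qquad 0\le d^\star-d(\sigma^k)\le\xi\frac{\epsilon}{\mu^2} \tag{7}$$

*for all $k\ge W(\sigma^0)/(2\alpha\epsilon)$. Every limit point $\hat\sigma$ of the run satisfies the same bounds. For a run with error $0$, both $D(\sigma^k)$ and $\Delta(\sigma^k)$ tend to $0$.*

The proof is in Appendix A.3. Appendices A.1–A.3 contain the whole argument.

The next statement is not used in that argument. It shows that (G) costs no generality relative to the original proof. Let $h(\sigma)$ denote the displacement $\sigma'-\sigma$ made by an exact update from $\sigma$. The inequality that Qin et al. take from Luo and Tseng gives, for some constant $\tau$,

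$$D(\sigma)\le\tau\|h(\sigma)\|. \tag{8}$$

**Proposition 1.** *(a) On any state space, if (8) holds whenever $\Delta(\sigma)$ and $\|h(\sigma)\|$ are sufficiently small, then (G) holds.*

*(b) Let $S$ be finite. Suppose there is a constant $c$ such that, for all sufficiently small $\epsilon>0$, every run with error $\epsilon$ from every $\sigma^0\ge0$ has $\limsup_kD(\sigma^k)\le c\sqrt\epsilon$. Then (G) holds.*

The proof is in Appendix A.4. By part (b), for finite $S$ and arbitrary starting points, Theorem 1 covers exactly the problems for which its conclusion is true.

**Remark 1.** The original statement mentions neither (8) nor a range for $\epsilon$, and it speaks of convergence to a point. Read literally, it is false on each of these counts (Section 5). The original proof argues that some iterate reaches the neighbourhood (7). Theorem 1 shows that the iterates enter it by an explicit time and then stay. In both proofs, the constants depend on the problem and on the step size.

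**Remark 2.** If one only asks that the value bound be reached, then (G) is unnecessary. Summing (6) gives, on any state space,

$$\min_{k<n}\Delta(\sigma^k)\le\epsilon+\frac{W(\sigma^0)}{2\alpha n}.$$

**Remark 3.** The only property of the map $x\mapsto\rho_x$ used for Theorem 1, besides (1), is linearity. Lower bounds on the density are therefore covered by replacing $\rho_x$ and $\rho_{max}$ with $-\rho_x$ and $-\rho_{min}$. Both bounds together are covered by using $(\rho_x,-\rho_x)$ on two copies of $S$, with $\mu/2$ in place of $\mu$ throughout.

## 5 Examples

We use an MDP with two states in which the action selects the next state. The discount factor is $1/2$ and the initial distribution is uniform. The state densities are $(1+u,1-u)$ with $|u|\le1/2$. We take zero reward, $\rho_{max}=(1,2)$, $\sigma^0=0$ and $\alpha=1$.

Each regularizer $f$ below satisfies (1) with $\mu=1$, is nonnegative, and is $o(|u|)$ at $u=0$. Hence $d^\star=0$ and $\mathcal P^\star=\{0\}$. The second multiplier always remains zero. Writing $\sigma$ for the first, we have $L=f(u)+\sigma u$, and the update is $\sigma\leftarrow\max(0,\sigma+u)$.

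### 5.1 Oscillation and Large Errors

Let $f=u^2$. For $\sigma\le1$, the choice $u$ has error $(u+\sigma/2)^2$. Given $0<\epsilon\le1$, put $\eta=\sqrt\epsilon/2$ and choose $u=\eta,\eta,-\eta,\eta,-\eta,\dots$. All errors are below $\epsilon$, and $\sigma^k$ alternates between $\eta$ and $2\eta$. So the iterates need not converge to a point.

Next choose $u=1/2$ for $2n$ steps and $u=0$ afterwards. Since $d(\sigma)\ge-\sigma/2$, this is a run with error $\epsilon=n+1$, and its limit is $n$. So no single $\lambda$ works for arbitrarily large $\epsilon$.

### 5.2 An Objective without a Lipschitz Gradient

Let $f=u^2+|u|^{3/2}$. From $\sigma|u|\le|u|^{3/2}+\sigma^3$ we get $d(\sigma)\ge-\sigma^3$. For $n\ge2$, choose $u=n^{-2}$ for $n$ steps and $u=0$ afterwards. Then $\sigma^k\le1/n$, so this is a run with error $\epsilon=4n^{-3}$. Its limit is $1/n$, where $D/\sqrt\epsilon=\sqrt n/2$. So strong convexity alone does not give (7), even with two states.

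### 5.3 An Infinite State Space

Take disjoint copies $i=1,2,\dots$ of the MDP, with initial masses $m_i=2^{-i}$. Copy $i$ has densities $(m_i+u_i,m_i-u_i)$ with $|u_i|\le m_i/2$, and we bound them by $(m_i,2m_i)$. Let $f=\sum_iu_i^2$. Again $\mu=1$ and $\mathcal P^\star=\{0\}$.

Given $0<\epsilon\le1/4$, choose $u_i=\epsilon m_i$ for the first $2^i$ steps and $u_i=0$ afterwards. Then $\sigma_i^k=\epsilon\min(1,km_i)$. At every step $L\le2\epsilon^2$ and $d\ge-\epsilon/2$, so this is a run with error $\epsilon$. However, $D(\sigma^k)^2\ge\epsilon^2\lfloor\log_2k\rfloor\to\infty$. So on an infinite state space, (G) cannot be dropped even when $f$ is quadratic.

## 6 Conclusion and Future Work

Adding a slackness term to the squared distance reduces the analysis of the DCRL iteration to one inequality. Together with quadratic growth of the dual gap, this inequality gives both convergence bounds for all late iterates. Growth is automatic for finite MDPs with a smooth objective, but it can fail on infinite state spaces. It would be useful to find conditions on the dynamics that guarantee it there.

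## References

Altman, E. *Constrained Markov Decision Processes.* Chapman & Hall/CRC, 1999.

Arrow, K. J., Hurwicz, L., and Uzawa, H. *Studies in Linear and Non-Linear Programming.* Stanford University Press, 1958.

Beck, A. and Shtern, S. Linearly convergent away-step conditional gradient for non-strongly convex functions. *Mathematical Programming*, 164, 2017.

Bredies, K. and Lorenz, D. A. Linear convergence of iterative soft-thresholding. *Journal of Fourier Analysis and Applications*, 14, 2008.

Devolder, O., Glineur, F., and Nesterov, Y. First-order methods of smooth convex optimization with inexact oracle. *Mathematical Programming*, 146, 2014.

Drusvyatskiy, D. and Lewis, A. S. Error bounds, quadratic growth, and linear convergence of proximal methods. *Mathematics of Operations Research*, 43(3), 2018.

Hoffman, A. J. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49, 1952.

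Lu, M., Lin, M. Q., Chen, M., and Vaswani, S. Last-iterate convergence for constrained MDPs: From dual descent to primal-dual. arXiv:2610.39524, 2026.

Luo, Z.-Q. and Tseng, P. On the convergence rate of dual ascent methods for linearly constrained convex minimization. *Mathematics of Operations Research*, 18(4), 1993.

Necoara, I. and Nedelcu, V. Rate analysis of inexact dual first order methods: Application to distributed MPC for network systems. arXiv:1302.3129, 2013.

Necoara, I. and Nedelcu, V. On linear convergence of a distributed dual gradient algorithm for linearly constrained separable convex problems. arXiv:1406.3720, 2014.

Necoara, I., Nesterov, Y., and Glineur, F. Linear convergence of first order methods for non-strongly convex optimization. *Mathematical Programming*, 175, 2019.

Paternain, S., Chamon, L. F. O., Calvo-Fullana, M., and Ribeiro, A. Constrained reinforcement learning has zero duality gap. arXiv:1910.13393, 2019.

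Qin, Z., Chen, Y., and Fan, C. Density constrained reinforcement learning. *ICML*, 2021. arXiv:2106.12764.

Su, Y., Wang, Z., Cao, M., Jia, M., and Liu, F. Convergence analysis of dual decomposition algorithm in distributed optimization: Asynchrony and inexactness. arXiv:2103.02784, 2021.

Ying, D., Ding, Y., and Lavaei, J. A dual approach to constrained Markov decision processes with entropy regularization. arXiv:2110.08923, 2021.

## A Proofs

### A.1 Proof of Lemma 1

Clearly $W\ge0$. Let $p$ be the point of $\mathcal P^\star$ nearest to $\sigma$. Put $e=\rho_x-\rho^\star$ and $z=\sigma+\alpha e$, so that $\sigma'=\max(0,z-\alpha w)$. At almost every state,

$$(\sigma'-p)^2+2\alpha\sigma'w\le(z-p)^2 .$$

Indeed, where $w=0$, clipping $z$ at zero does not move it away from $p\ge0$. Where $w>0$, we have $p=0$, and the left side is either $0$ or $z^2-\alpha^2w^2$. Integrating over $S$ and expanding the square gives

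$$W(\sigma')\le D(\sigma)^2+2\alpha\Big(\langle\sigma-p,e\rangle+\tfrac\alpha2\|e\|^2\Big).$$

Since $\rho_x-\rho_{max}=e-w$ and $\langle p,w\rangle=0$,

$$\langle\sigma-p,e\rangle=L(x,\sigma)-L(x,p)+\langle\sigma,w\rangle .$$

Since $x^\star$ minimizes $L(\cdot,p)$ and $\alpha\le\mu$, inequality (2) gives $\frac\alpha2\|e\|^2\le L(x,p)-d^\star$. Substituting these two relations proves the lemma. ∎

### A.2 Proof of Lemma 2

Let $X_0$ be the polytope neighbourhood of $x^\star$. For a finite MDP, it is the intersection of $X$ with a small cube centred at $x^\star$. For each vertex $v$ of $X_0$, define the affine function

$$\ell_v(\sigma)=\langle\nabla f(x^\star),x^\star-v\rangle+\langle\sigma,\rho_{max}-\rho_v\rangle .$$

**A small gap makes every $\ell_v$ small.** Let $x=(1-t)x^\star+tv$ with $0<t\le1$. Since $x^\star$ is feasible, $\rho_x-\rho_{max}\le t(\rho_v-\rho_{max})$. Taylor's inequality for $f$ then gives, for all $\sigma\ge0$,

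$$d(\sigma)\le L(x,\sigma)\le d^\star-t\,\ell_v(\sigma)+Kt^2,$$

where $K$ depends only on $f$ and $X_0$. If $\Delta(\sigma)\le\delta$, take $t=\sqrt{\Delta(\sigma)/\delta}$, or let $t\to0$ when $\Delta(\sigma)=0$. We obtain

$$\ell_v(\sigma)\le(\delta+K)\sqrt{\Delta(\sigma)/\delta}. \tag{9}$$

**The $\ell_v$ describe the optimal set.** We claim that

$$\mathcal P^\star=\{p\ge0:\ \ell_v(p)\le0\text{ for all }v\}.$$

The inclusion $\subseteq$ follows from (9). Conversely, let $p$ belong to the right side, and let $x=\sum_v\theta_vv\in X_0$ be a convex combination of the vertices. Convexity of $f$ gives

$$L(x,p)\ge d^\star-\sum_v\theta_v\ell_v(p)\ge d^\star\ge L(x^\star,p).$$

So $x^\star$ is a local, hence global, minimizer of $L(\cdot,p)$, with value $d^\star$. Thus $p\in\mathcal P^\star$.

**Small violations imply a small distance.** This step is Hoffman's bound, and we include its classical proof. Write the finitely many inequalities defining $\mathcal P^\star$, including $p\ge0$, as $\langle a_i,p\rangle\le c_i$. For a set $I$ of indices, let

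$$T_I=\{u:\langle a_i,u\rangle\le0\ \ \forall i\in I\},\qquad N_I=\{n:\|n\|=1,\ \langle n,u\rangle\le0\ \ \forall u\in T_I\}.$$

The set $N_I$ is compact and disjoint from $T_I$, and there are finitely many $I$. Hence there is $H>0$ such that $\max_{i\in I}\langle a_i,n\rangle\ge1/H$ for all $I$ and all $n\in N_I$.

Let $\sigma\ge0$ lie outside $\mathcal P^\star$, let $p$ be its nearest point in $\mathcal P^\star$, and let $I$ index the inequalities that are tight at $p$. A short move from $p$ along any $u\in T_I$ stays in $\mathcal P^\star$, so $(\sigma-p)/D(\sigma)\in N_I$. Therefore some $i\in I$ satisfies

$$D(\sigma)/H\le\langle a_i,\sigma-p\rangle=\langle a_i,\sigma\rangle-c_i .$$

Since $\sigma\ge0$, this positive violation is one of the numbers $\ell_v(\sigma)$. By (9), condition (G) holds with $C=H^2(\delta+K)^2/\delta$. ∎

### A.3 Proof of Theorem 1

Write $W_k=W(\sigma^k)$. If $\Delta(\sigma^k)>2\epsilon$, then (6) gives $W_{k+1}\le W_k-2\alpha\epsilon$. Otherwise (6), (4) and (G) give

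$$W_{k+1}\le D(\sigma^k)^2+2\alpha\epsilon\le2(C+\alpha)\epsilon .$$

By induction,

$$W_k\le\max\{W_0-2\alpha\epsilon k,\ \ 2(C+\alpha)\epsilon\}.$$

So $W_k\le2(C+\alpha)\epsilon$ for all $k\ge W_0/(2\alpha\epsilon)$. Both bounds in (7) follow, because $D^2\le W$ by definition and $\Delta\le W/(2\alpha)$ by (5).

The bounds pass to limit points, since $D$ is continuous and $\Delta$ is a supremum of continuous affine functions. Finally, a run with error $0$ is a run with every positive error. ∎

### A.4 Proof of Proposition 1

It suffices to prove (G) for one value $\delta_1>0$, with some constant $C_1$. To see this, suppose $\Delta(\sigma)\le\delta$ with $\delta>\delta_1$. Put $\theta=\delta_1/\delta$, and let $p$ be the point of $\mathcal P^\star$ nearest to $\sigma$. The point $p+\theta(\sigma-p)$ has distance $\theta D(\sigma)$ from $\mathcal P^\star$. By convexity, its gap is at most $\theta\Delta(\sigma)\le\delta_1$. Hence $D(\sigma)^2\le(C_1/\theta)\Delta(\sigma)$.

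**(a)** Let $y$ minimize $L(\cdot,\sigma)$, so that $h=h(\sigma)=\max(-\sigma,\alpha(\rho_y-\rho_{max}))$. Pointwise, $\alpha h(\rho_y-\rho_{max})\ge h^2$. By (2), every $x\in X$ satisfies

$$L(x,\sigma+h)\ge d(\sigma)+\tfrac\alpha2\|\rho_x-\rho_y\|^2+\langle h,\rho_x-\rho_y\rangle+\tfrac1\alpha\|h\|^2\ge d(\sigma)+\tfrac1{2\alpha}\|h\|^2 .$$

Thus $\|h\|^2\le2\alpha\Delta(\sigma)$. For small $\Delta(\sigma)$, inequality (8) therefore applies and gives $D(\sigma)^2\le2\alpha\tau^2\Delta(\sigma)$.

The estimate $\|h\|^2\le2\alpha\Delta(\sigma)$ uses neither (8) nor $x^\star$. For $\sigma\in\mathcal P^\star$ it gives $h=0$, which means that $y$ is feasible and complementary to $\sigma$. Then $f(y)=d^\star$, so $x^\star$ exists, as claimed in Section 3.

**(b)** Given $\sigma\ge0$, form $\tilde\sigma$ by setting to zero its entries at the states where $w>0$. Since $S$ is finite, (4) gives $\|\sigma-\tilde\sigma\|\le c_1\Delta(\sigma)$ for a constant $c_1$. The densities are bounded, so $d$ is Lipschitz, and $\Delta(\tilde\sigma)\le c_2\Delta(\sigma)$ for a constant $c_2>0$.

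The choice $x^\star$ leaves $\tilde\sigma$ fixed under (3), and its error is $L(x^\star,\tilde\sigma)-d(\tilde\sigma)=\Delta(\tilde\sigma)$. So the constant sequence $\tilde\sigma$ is a run with error $c_2\Delta(\sigma)$. For small $\Delta(\sigma)>0$, the hypothesis gives

$$D(\sigma)\le c\sqrt{c_2\Delta(\sigma)}+c_1\Delta(\sigma).$$

This proves (G) for a small $\delta_1$. ∎
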